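# Exact Lasso Rates for Sparse Vector Autoregressions with Omitted Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong, Li and Tewari proved that lasso estimates a sparse best linear predictor from mixing data, and applied this to a sparse VAR with one omitted variable. The omission can make the predictor of a series dense, and their bound is then empty when the dimension $p$ exceeds the sample size $T$. This paper determines how far that bound can be improved. Suppose that the transition matrix has operator norm at most $\rho<1$ and that each series has at most $D\ge3$ links. With any fixed number of lags, the worst-case squared error of lasso for one series has exact order
$$\Big(\frac{\log p}{T}\Big)^{2a/(2a+1)},\qquad a=\frac{\log(1/\rho)}{\log(D-1)}.$$
The upper bound allows any number of omitted variables. The lower bound needs only one, and holds for all tuning parameters simultaneously. Lasso is therefore polynomially suboptimal, because the minimax rate with one omitted variable turns out to be $\log p/T$. We also find how many lags lasso needs to recover, and the minimax rate at long lags for every number of omitted variables. The main tool is a sharp decay bound for regression coefficients in a partially observed VAR.

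## 1 Introduction

Lasso is a standard way to fit a vector autoregression (VAR) when the number of series $p$ exceeds the number of observations $T$. If the data come from a stable VAR in which each series depends on boundedly many others, it estimates each equation with squared error of order $\log p/T$ [2]. In applications, some relevant series usually go unrecorded. The model is then
$$(Z_t;\Xi_t)=A\,(Z_{t-1};\Xi_{t-1})+\mathcal E_t,\tag{1}$$
where $Z_t\in\mathbb R^p$ is observed and $\Xi_t\in\mathbb R^h$ is omitted. In general, $(Z_t)$ is not a VAR of finite order.

Wong, Li and Tewari [18] handle such data by taking the best linear predictor as the target. Suppose that the data are subgaussian and geometrically $\beta$-mixing, and that the predictor has $s$ nonzero coefficients. They bound the squared error of lasso by a multiple of $s\log p/T^{1-\xi}$, for $\xi\in(0,1)$ and large enough $T$. Their Example 3 is model (1) with one omitted variable, which drives one observed series. To verify sparsity, they count all $p$ coefficients in the equation of that series as nonzero. The resulting bound says nothing when $p\ge T$.

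One might hope that the sparsity of $A$ can replace the sparsity of the predictor, so that one omitted variable costs only a constant factor. This paper shows that the cost is a power of $T$, and identifies the power.

### 1.1 Overview of the Paper

Let $\rho$ bound the operator norm of $A$, and let $D$ bound the degree of its network. Throughout,
$$k=D-1,\qquad a=\frac{\log(1/\rho)}{\log k},\qquad \gamma=\frac{2a}{2a+1},\qquad \epsilon=\frac{\log p}{T}.$$

Theorem 1 shows that lasso has squared error $O(\epsilon^\gamma)$, however many variables are omitted. It makes no sparsity assumption on the predictor.

Theorem 2 is the main result. It gives an instance of Example 3 of [18] on which no tuning parameter does better than $\epsilon^\gamma$. The exponent tends to zero as $\rho\to1$ or $D\to\infty$. For $\rho=0.9$, the value in the simulations of [18], it is about $0.23$ already at $D=3$.

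Theorem 3 shows that another estimator attains $O(\epsilon)$ on the same class. It also shows that $\epsilon^\gamma$ becomes the minimax rate when lags are long and many variables are omitted. Section 4 describes the two networks behind the lower bounds. Proofs are in the appendices.

### 1.2 Recent Work on Partially Observed Time Series

The later paper [19] removes the factor $T^\xi$ and revisits the omitted variable example, but its bounds still count the nonzero coefficients of the predictor. Adamek, Smeekes and Wilms [1] and Masini, Medeiros and Mendes [12] allow weak sparsity, with bounds that depend on an assumed $\ell_q$ radius, $q<1$. We derive the exact degree of weak sparsity from the network. When $\rho^2(D-1)>1$, even the $\ell_1$ norm of the predictor is unbounded over our class. For independent data, weak sparsity is known to produce rates of the form $\epsilon^\gamma$ [14].

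Jalali and Sanghavi [8] and Salehkaleybar et al. [16] study network recovery with latent series. Nozari, Zhao and Cortés [13] prove exponential accuracy of autoregressive approximations when the latent nodes receive no noise. Dalle and De Castro [6] give minimax bounds for a sparse VAR whose entries are sampled at random. These works do not give the rate of lasso when whole series are missing.

Exponential decay for inverses of banded matrices goes back to Demko, Moss and Smith [7]. Shin et al. [17] use decay on a space-time graph in network control. In our problem the bound of [7] gives $\rho^{n/2}$ at distance $n$, which would halve $a$. Lemma 1 gives the sharp rate $\rho^n$.

Lower bounds for lasso in ordinary regression include those of Bellec [3] and Lecué and Shang [10]. Our Lemma 3 uses the same conflict between fitting noise and shrinking signal. Kelner et al. [9] study failures of lasso caused by latent variables that make the design ill-conditioned. All designs in this paper are well-conditioned.

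## 2 Preliminaries

**Lasso Procedure for a Single Series.** The matrix lasso of [18] separates into one problem for each series, so we consider the first series. Given a number of lags $d\ge1$, put
$$X_t=(Z_t;\dots;Z_{t-d+1})\in\mathbb R^{pd},\qquad Y_t=Z_{t+1,1},\qquad t=1,\dots,T.$$
Stack these into $\mathbf X$ and $\mathbf Y$. The target and the estimator are
$$\theta^\star=\arg\min_\theta\mathbb E(Y_t-\theta'X_t)^2,\qquad \hat\theta_\lambda\in\arg\min_\theta\frac1T\|\mathbf Y-\mathbf X\theta\|^2+\lambda\|\theta\|_1 .$$
Statements about $\hat\theta_\lambda$ apply to every minimizer. Write $\mathbf W=\mathbf Y-\mathbf X\theta^\star$, $\hat\Gamma=\mathbf X'\mathbf X/T$ and $\Sigma_X=\mathbb EX_tX_t'$.

**Matrix and Vector Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_0$ counts nonzero entries. A prime denotes a transpose or adjoint. For a sequence of vectors $u=(u_t)$, let $\|u\|^2=\sum_t\|u_t\|^2$ and $\|u\|_*=\sum_t\|u_t\|$.

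**A Brief Introduction to the Space-Time Graph.** Series $j$ *drives* series $i$ with weight $A_{ij}$. Each nonzero off-diagonal entry of $A$ is a *link*. A *site* is a pair $(t,i)$ of a time and a series. The space-time graph joins $(t,i)$ and $(t-1,j)$ whenever $A_{ij}\ne0$. Distances ignore orientation. We identify the coordinates of $\theta^\star$ with the sites that make up $X_0$.

Let $V_t=(Z_t;\Xi_t)$, and define $(\mathcal Ax)_t=Ax_{t-1}$ on square-summable sequences. Under the assumptions below, $V=\sum_{n\ge0}\mathcal A^n\mathcal E$. Hence $V$ has covariance operator $J^{-1}$, where
$$J=(I-\mathcal A)'(I-\mathcal A).$$
This holds whether time ranges over all integers or only over $t\le0$. In particular,
$$\tfrac14\|u\|^2\le\operatorname{Var}\langle u,V\rangle\le(1-\rho)^{-2}\|u\|^2.\tag{2}$$
The excess mean squared forecast error of a vector $\theta$ is therefore comparable to $\|\theta-\theta^\star\|^2$, and all our rates hold for both.

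## 3 Main Results

We first show that the best linear predictor is approximately sparse. We then record the restricted eigenvalue (RE) and deviation bound (DB) conditions, and state the error bounds.

### 3.1 Assumptions

Fix $\rho\in(0,1)$, an integer $D\ge3$, and $K\ge1$.

**Assumption 1 (Stability).** We have $\|A\|\le\rho$, and $(V_t)$ is the stationary solution of (1).

**Assumption 2 (Degree).** For each $i$, row $i$ and column $i$ of $A$ together contain at most $D$ links.

**Assumption 3 (Innovations).** The vectors $\mathcal E_t$ are iid. Their coordinates are independent, with mean zero, variance one, and $\sup_{r\ge1}r^{-1/2}(\mathbb E|\mathcal E_{t,i}|^r)^{1/r}\le K$.

Let $\mathcal M(p,h)$ be the class of such models. We work in the regime
$$T\to\infty,\qquad p\ge T,\qquad \log p=T^{o(1)},\qquad d=T^{o(1)},$$
with $h\ge1$ arbitrary. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\rho,D,K)$.

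### 3.2 Approximate Sparsity of the Best Linear Predictor

**Lemma 1 (Decay of Regression Coefficients).** *Let $B$ be an operator on a real Hilbert space with $\|B\|\le1$. Let $P$ be an orthogonal projection, and let $e=Pe$. Put $x_{-1}=0$, $x_0=e$, and for $n\ge1$,*
$$y_n=(B+B')x_{n-1}-B'Bx_{n-2},\qquad x_n=Py_n,\qquad g_n=(I-P)y_n.$$
*Then $\|g_n\|\le2\|e\|$ for all $n$. Moreover, $g=\sum_{n\ge1}\rho^ng_n$ and $J=(I-\rho B)'(I-\rho B)$ satisfy*
$$(I-P)J^{-1}(e-g)=0.\tag{3}$$

**Remark 1.** Take $B=\mathcal A/\rho$, and let $P$ project onto any set of unobserved sites. Then (3) is the normal equation for regressing $\langle e,V\rangle$ on the observed sites. The term $g_n$ lies within distance $n$ of the support of $e$. So the coefficients beyond distance $n$ have norm $O(\rho^n)$, whichever sites are observed.

**Proposition 1 (Approximate Sparsity).** *For every model in $\mathcal M(p,h)$ we have $\|\theta^\star\|_*\le C$. For every integer $n\ge0$ there is $\theta^{(n)}\in\mathbb R^{pd}$ with*
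$$\|\theta^\star-\theta^{(n)}\|\le\frac{2\rho^{n+2}}{1-\rho},\qquad \|\theta^{(n)}\|_0\le C\min\{k^n,\ h(d+k^{n-d})\}.$$

Since $\rho^n=(k^n)^{-a}$, the best $s$-term approximation of $\theta^\star$ has error at most $Cs^{-a}$.

### 3.3 High Probability Guarantees for the RE and DB Conditions

The next result follows by standard arguments, as in [2, 11].

**Proposition 2 (RE and DB).** *There are constants $c_0,C_0>0$ with the following property. Put $m=\lfloor c_0/(d\epsilon)\rfloor=T^{1-o(1)}$. For large $T$ and every model in $\mathcal M(p,h)$, with probability at least $1-4p^{-4}$,*
$$\tfrac18\Big(\|v\|^2-\frac{\|v\|_1^2}{m}\Big)\le v'\hat\Gamma v\le C\Big(\|v\|^2+\frac{\|v\|_1^2}{m}\Big)\quad\text{for all }v,\tag{4}$$
*and $\|\mathbf X'\mathbf W/T\|_\infty\le C_0\sqrt\epsilon$.*

### 3.4 Estimation and Prediction Errors

**Theorem 1 (Lasso Upper Bound).** *Let $\lambda=4C_0\sqrt\epsilon$. For large $T$ and every model in $\mathcal M(p,h)$, with probability at least $1-p^{-2}$,*
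$$\|\hat\theta_\lambda-\theta^\star\|^2\le C\min\big\{\epsilon^\gamma,\ hd\epsilon+\rho^{2d(1-\gamma)}(h\epsilon)^\gamma\big\}.$$

Thus an equation affected by omitted variables costs at most as much as $\epsilon^{\gamma-1}$ coefficients, in place of the $p$ counted in [18]. For fixed $d$, this cannot be improved.

**Theorem 2 (Lasso Lower Bound).** *There is a sequence of Gaussian models in $\mathcal M(p,1)$ such that, with probability tending to one,*
$$\inf_{\lambda>0}\|\hat\theta_\lambda-\theta^\star\|^2\ge c\,\big\{\epsilon+(\rho^d/d)^{2(1-\gamma)}\epsilon^\gamma\big\}.$$
*In these models the omitted variable drives at most one observed series, and $A$ has fewer than $p$ nonzero entries.*

The infimum is inside the probability, so the theorem covers cross-validation and oracle tuning.

**Theorem 3 (Minimax Bounds).** *The following hold for large $T$.*

*(i) There is an estimator $\tilde\theta$ such that, for every model in $\mathcal M(p,h)$, with probability at least $1-p^{-2}$,*
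$$\|\tilde\theta-\theta^\star\|^2\le C\min\{h\epsilon,\ \epsilon^\gamma\}.$$

*(ii) For every estimator $\tilde\theta$ there is a Gaussian model in $\mathcal M(p,h)$ under which, with probability at least $1/2$,*
$$\|\tilde\theta-\theta^\star\|^2\ge c\min\{h\epsilon,\ k^d\epsilon,\ \epsilon^\gamma\}.$$

Adding isolated omitted series embeds $\mathcal M(p,1)$ in $\mathcal M(p,h)$. The three theorems therefore give the following rates, in probability, for the worst-case squared error over $\mathcal M(p,h)$.

**Corollary 1 (Exact Rates).**

*(a) For fixed $h$ and $d$, optimally tuned lasso has rate $\epsilon^\gamma$, while the minimax rate is $\epsilon$.*

*(b) For fixed $h$ and $d=(\kappa+o(1))\frac{\log T}{2\log(1/\rho)}$ with $\kappa\ge0$, optimally tuned lasso has rate*
$$T^{-\min\{1,\ \gamma+\kappa(1-\gamma)\}+o(1)}.$$

*(c) For $d\ge\log_kT$ and every $h$, the minimax rate is $\min\{h\epsilon,\epsilon^\gamma\}$. Lasso attains it when $h\ge\epsilon^{\gamma-1}$.*

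**Remark 2.** By part (b), adding lags makes the problem easier for lasso, and it reaches the rate $T^{-1+o(1)}$ exactly when $\kappa\ge1$. Adding lags also cannot increase the forecast error of the target. This gives a practical remedy for forecasting. The estimator in Theorem 3(i) keeps the original target, but it uses $(h,\rho,D)$ and an exhaustive search.

**Remark 3.** The bounds concern one equation. The hard network for fixed $d$ has about $\epsilon^{\gamma-1}$ links, so there is no conflict with Frobenius norm bounds based on total sparsity. Theorem 2 says that an equation with one structural coefficient can cost as much as the whole network.

Two gaps remain. For growing $d$ and $h=1$, Theorems 1 and 2 match only up to powers of $d$. For short lags and growing $h$, we do not determine the minimax rate.

## 4 Examples

Both examples have standard Gaussian innovations. Entries of $A$ that are not mentioned are zero.

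**Example 1 (An Observed Tree and One Omitted Variable).** Fix $j\ge2$. Arrange some observed series, not including series 1, in a complete $k$-ary tree with levels $1,\dots,2j$. Level $i$ has $k^{i-1}$ vertices, so there are $N=k^{2j-1}$ leaves.

Links between levels $i$ and $i+1$ point towards the root if $i<j$, and towards the leaves if $i\ge j$. Each has weight $\omega_i/\sqrt k$, where
$$\omega_{j-1}=\omega_j=\rho/\sqrt2,\qquad \omega_i=\rho\ \text{ otherwise}.$$
The root drives $\Xi$, and $\Xi$ drives series 1, both with weight $b=\rho/\sqrt d$. Finally, $\Xi$ drives itself with weight $\alpha=\rho(1-1/d)$.

A shock at level $j$ travels in both directions, and reaches $\Xi$ and the leaves at the same moment. The leaves thus carry information about $\Xi$, spread evenly over $N$ coordinates. Appendix C verifies that the model lies in $\mathcal M(p,1)$ and that
$$(\theta^\star_v)^2\ge c\,(\rho^d/d)^2N^{-2a-1}\quad\text{for every leaf }v\text{ at the oldest lag}.\tag{5}$$
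For fixed $d$, this shows that the exponent $a$ in Proposition 1 is sharp. It also shows that $\|\theta^\star\|_q$ is unbounded over the class for every $q<2/(2a+1)$.

**Example 2 (An Omitted Tree).** Make series 1 the root of a complete $k$-ary tree of depth $n\le d$, with all links pointing towards the root. The $N=k^n$ leaves form a set $S$ of observed series, and the vertices in between are omitted. Links out of leaves have weight $\delta\rho/\sqrt k$ with $0<\delta\le1$. The other links have weight $\rho/\sqrt k$.

Degrees are at most $D$. The rows of $A$ have disjoint supports and norm at most $\rho$, so $\|A\|\le\rho$. Unrolling (1) gives
$$Y_t=\frac{\delta\rho^n}{\sqrt N}\sum_{i\in S}Z_{t+1-n,i}+\eta_t.\tag{6}$$
Each innovation at a non-leaf vertex of the tree enters exactly one $\eta_t$. Hence the $\eta_t$ are iid Gaussian with variance at least one, and $\eta_t$ is independent of $X_t$. So (6) displays $\theta^\star$.

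## Appendix A. Proofs of the Decay Bounds

**Proof of Lemma 1.** The recursion is a discrete damped wave equation, and we use the energy method familiar from finite difference schemes. Let $\Lambda=(I-B'B)^{1/2}$ and
$$\Phi x=\big((I-B)x,\ (I+B)x,\ \sqrt2\Lambda x\big),\qquad\text{so that }\Phi'\Phi=4I.$$
Put $u_n=(I-B)(x_n+x_{n-1})$ and $v_n=(I+B)(x_n-x_{n-1})$. For $n\ge1$, put
$$\phi_n=\big(u_n,\ v_n,\ \sqrt2\Lambda(x_n-x_{n-2})\big),\qquad \psi_n=(u_{n-1},\ -v_{n-1},\ 0).$$
Expanding gives $\phi_n-\psi_n=\Phi(x_n-x_{n-2})$ and
$$\Phi'(\phi_n+\psi_n)=4\{x_n-(B+B')x_{n-1}+B'Bx_{n-2}\}=-4g_n.$$
Since $g_n$ is orthogonal to the range of $P$,
$$\|\phi_n\|^2-\|\psi_n\|^2=-4\langle g_n,x_n-x_{n-2}\rangle=0.$$
Also $\|\psi_{n+1}\|\le\|\phi_n\|$ and $\|\psi_1\|^2=2\|e\|^2+2\|Be\|^2\le4\|e\|^2$. Hence $\|\phi_n\|=\|\psi_n\|\le2\|e\|$ for all $n$. As $\|\Phi'\|=2$, we get $\|g_n\|\le2\|e\|$.

The identity $x_n-Bx_{n-1}=(u_n+v_n)/2$ shows that $\|x_n\|$ grows at most linearly. So $x=\sum_{n\ge0}\rho^nx_n$ converges and lies in the range of $P$. Collecting powers of $\rho$ gives
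$$Jx=e+\sum_{n\ge1}\rho^n(x_n-y_n)=e-g,$$
which proves (3). ∎

**Proof of Proposition 1.**

*Step 1: size of balls.* Project a space-time walk of at most $n$ steps onto the network. Delete the steps that use diagonal entries. Then repeatedly cancel consecutive crossings of the same link in opposite directions. What remains is a non-backtracking walk of some length $r\le n$, and there are at most $2k^r$ of these from a given vertex.

Cancelled pairs do not change the time. The diagonal steps change it by at most $n-r$. So a ball of radius $n$ contains at most
$$\sum_{r=0}^n2k^r\{2(n-r)+1\}\le12k^n$$
sites.

*Step 2: approximation.* Work on times $t\le0$. Let $B=\mathcal A/\rho$, and let $P$ project onto the sites outside $X_0$. The first equation of (1) reads
$$Y_0=\langle f,V\rangle+\langle e,V\rangle+\mathcal E_{1,1}.$$
Here $f$ and $e$ are the observed and omitted parts of the first row of $A$, placed at time $0$. Each has norm at most $\rho$ and at most $D+1$ nonzero entries.

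By (3), $\langle e-g,V\rangle$ is uncorrelated with $X_0$, so $\theta^\star=f+g$. Define
$$\theta^{(n)}=f+\sum_{i=1}^n\rho^ig_i.$$
Lemma 1 gives the stated error. By induction, $y_n$ is supported within distance $n$ of the support of $e$. Hence $\|\theta^{(n)}\|_0\le Ck^n$. It also follows that $\|g_n\|_*\le\sqrt{n+1}\,\|g_n\|$, so $\|\theta^\star\|_*\le C$.

*Step 3: the second support bound.* Let $H$ be the $hd$ sites of omitted series at times $1-d,\dots,0$. Let $H_0\subset H$ consist of those at times $t\le2-d$, so $|H_0|\le2h$. Let $G_n$ be the set of sites within distance $n-d+2$ of $H_0$, empty if this number is negative. We claim that:

- $x_n$ is supported in $H\cup G_n$;
- every site in the support of $y_n$ lies in $G_n$ or within distance 2 of $H$.

The first statement holds for $n=-1,0$. For $n\ge1$, a site $z$ in the support of $y_n$ is within distance $r\in\{1,2\}$ of a site $z'$ in the support of $x_{n-r}$. If $z'\in G_{n-r}$, then $z\in G_n$. Otherwise $z'\in H$, which proves the second statement.

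In the latter case, suppose also that $z$ is in the support of $x_n$ but not in $H$. Then $z$ has time at most $-d$. This forces $z'\in H_0$ and $n\ge d$, so $z\in G_n$. The claim follows.

Step 1 now gives $\|\theta^{(n)}\|_0\le D+1+12k^2hd+24hk^{n-d+2}$. ∎

## Appendix B. Proof of the Lasso Upper Bound

We use two published results.

- **Hanson–Wright inequality** [15, Theorem 1.1]. Let $\xi$ have independent centered coordinates with subgaussian norm at most $K$. For any square matrix $M$ and any $x>0$, with probability at least $1-2e^{-x}$,
$$|\xi'M\xi-\mathbb E\xi'M\xi|\le CK^2\big(\|M\|_F\sqrt x+\|M\|x\big).$$
- **Extension from sparse vectors** [11, Lemma 12]. Suppose $|v'Mv|\le\delta$ whenever $\|v\|\le1$ and $\|v\|_0\le2m$. Then $|v'Mv|\le27\delta(\|v\|^2+\|v\|_1^2/m)$ for all $v$.

We also use that the unit sphere of $\mathbb R^r$ has a $1/4$-net with at most $9^r$ points. Maximizing the absolute value of a quadratic or bilinear form over such nets loses at most a factor 2.

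**Lemma 2.** *For a finitely supported sequence $u$, write $u(t)=\sum_lu_l'V_{t+l}$. For any two such sequences $u,v$ and any $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\frac1T\sum_{t=1}^Tu(t)v(t)-\mathbb Eu(0)v(0)\Big|\le C\|v\|_*\Big(\|u\|\sqrt{\frac xT}+\|u\|_*\frac xT\Big).$$

*Proof.* Write $(u(t))_{t=1}^T=M_u\mathcal E$. By (2), $\|M_u\|_F\le C\sqrt T\|u\|$. For $w\in\mathbb R^T$, the coefficient sequence of $\sum_tw_tu(t)$ has norm at most $\|w\|\|u\|_*$. So (2) also gives $\|M_u\|\le C\|u\|_*$. Apply the Hanson–Wright inequality to $M_u'M_v$, first with finitely many innovations and then in the limit. ∎

**Proof of Proposition 2.** Take nets on all supports of size $2m$. Together they contain at most $(9pd)^{2m}\le p^{6m}$ unit vectors $v$, each with $\|v\|_*\le\sqrt d$. Apply Lemma 2 with $u=v$ and $x=10m\log p$.

Outside an event of probability $2p^{-4}$, every $2m$-sparse unit vector satisfies
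$$|v'(\hat\Gamma-\Sigma_X)v|\le C(\sqrt{c_0}+c_0).$$
Choose $c_0$ so that this is at most $1/216$. The extension result and (2) then give (4).

For DB, write $W_t=v(t)$, where $\|v\|_*\le C$ by Proposition 1. We have $\mathbb EX_tW_t=0$. Apply Lemma 2 with $x=6\log p$ to each of the $pd\le p^2$ coordinate vectors $u$. ∎

**Proof of Theorem 1.** Choose $n\ge0$ to minimize
$$r_n=\epsilon\min\{k^n,h(d+k^{n-d})\}+\rho^{2n}.$$
One candidate is the least $n$ with $k^n\ge\epsilon^{\gamma-1}$. Another is the least $n\ge d$ with $k^{n-d}\ge(\rho^{2d}/(h\epsilon))^{1-\gamma}$. Since $2a(1-\gamma)=\gamma$, these show that $r_n$ is at most a constant times the bound in the theorem. In particular, $r_n/\epsilon\le CT^{1-\gamma}=o(m)$.

The rest is the usual oracle argument [4]. Let $S$ be the support of $\theta^{(n)}$, and put
$$s=|S|,\qquad \Delta=\hat\theta_\lambda-\theta^{(n)},\qquad R=\|\mathbf X(\theta^{(n)}-\theta^\star)\|^2/T.$$
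By Lemma 2 and $d\epsilon\to0$, we have $R\le C\rho^{2n}$ outside an event of probability $2p^{-4}$. Optimality of $\hat\theta_\lambda$ and DB give
$$\frac1T\|\mathbf X(\hat\theta_\lambda-\theta^\star)\|^2\le R+\frac{3\lambda}2\|\Delta_S\|_1-\frac\lambda2\|\Delta_{S^c}\|_1.$$
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|+2R/\lambda$ and $\Delta'\hat\Gamma\Delta\le4R+3\lambda\sqrt s\|\Delta\|$. By (4),
$$\|\Delta\|^2\le32R+24\lambda\sqrt s\|\Delta\|+\frac{32s}m\|\Delta\|^2+\frac{8R^2}{\lambda^2m}.$$
Both $s$ and $R/\lambda^2$ are at most $Cr_n/\epsilon=o(m)$. Therefore $\|\Delta\|^2\le C(R+s\lambda^2)\le Cr_n$. Adding the approximation error from Proposition 1 finishes the proof. ∎

## Appendix C. Proof of the Lasso Lower Bound

### C.1 A Bound for All Tuning Parameters

Call an observed series other than series 1 *null* if its row and column of $A$ vanish. Call a coordinate of $X_t$ null if it is a lag of a null series. Put $\nu=1-\gamma/2$.

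**Lemma 3.** *Consider Gaussian models in $\mathcal M(p,h)$ in which at most $T^\nu$ observed series are not null. Let $S$ be a deterministic set of $N\le T^\nu$ coordinates, $N\ge1$. With probability tending to one,*
$$\inf_{\lambda>0}\|\hat\theta_\lambda-\theta^\star\|^2\ge cN\min\Big\{\epsilon,\ \min_{i\in S}(\theta_i^\star)^2\Big\}.$$

*Proof.* Put $\zeta=\mathbf X'\mathbf W/T$ and $\sigma=\|\mathbf W\|/T$. Null series are independent white noises, independent of $\mathbf W$, and $\theta^\star$ vanishes on them. Given $\mathbf W$, each null coordinate of $\zeta$ is $N(0,\sigma^2)$, and coordinates from different null series are independent.

Let $p_0\ge p/2$ be the number of null series, and let $M=T^{(1+\nu)/2}$. Define $z$ by $p_0\,\mathbb P(|G|\ge z)=M$, where $G$ is standard normal. Since $p\ge T$, we have $z^2\asymp\log p$. The Mills ratio bounds give
$$\mathbb P(|G|\ge z-2/z)\le C\,\mathbb P(|G|\ge z).$$

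*Step 1: an event that does not depend on $\lambda$.* With probability tending to one, (4) and the following statements hold.

- (a) $\sigma^2\asymp1/T$.
- (b) At least $M/2$ null coordinates satisfy $|\zeta_i|\ge\sigma z$.
- (c) At most $dM\log T$ null coordinates satisfy $|\zeta_i|\ge\sigma(z-2/z)$.
- (d) $\|\zeta_S\|^2\le N\sqrt{\log p}/T=o(N\epsilon)$.
- (e) No $T+1$ columns of $\mathbf X$ from the same lag lie on an affine hyperplane, even after changes of sign.

Statement (a) follows from Lemma 2 and $1\le\operatorname{Var}W_t\le C$. For (b), apply Chebyshev's inequality to the null coordinates at one lag, whose count is conditionally binomial with mean $M$. Statements (c) and (d) follow from Markov's inequality; integrating Lemma 2 gives $\mathbb E\zeta_i^2\le C/T$. Statement (e) holds almost surely, because the columns at one lag have a joint density by (2).

Work on this event. Fix $\lambda>0$ and a minimizer, and put $\Delta=\hat\theta_\lambda-\theta^\star$. We may assume $\|\Delta\|^2\le N\epsilon$. Call a coordinate *active* if $\hat\theta_\lambda$ is nonzero there. The optimality conditions give
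$$|\zeta_i-(\hat\Gamma\Delta)_i|\le\lambda/2,\quad\text{with equality if }i\text{ is active}.\tag{7}$$
By (4) and the Cauchy–Schwarz inequality for $\hat\Gamma$, every set $I$ of at most $m$ coordinates satisfies
$$\|(\hat\Gamma\Delta)_I\|^2\le C\Delta'\hat\Gamma\Delta\le C\big(1+\|\Delta\|_0/m\big)\|\Delta\|^2.\tag{8}$$

*Step 2: $\lambda$ is large.* After changes of sign, all active columns have inner product $T\lambda/2>0$ with the lasso residual. By (e), at most $T$ coordinates are active at each lag. Hence $\|\Delta\|_0\le2dT$, and the right side of (8) is at most $T^{\nu-1+o(1)}$.

Call $i$ *exceptional* if $|(\hat\Gamma\Delta)_i|\ge\sigma/z$. There are fewer than $M/2$ exceptional coordinates. Otherwise we could apply (8) to $\lceil M/2\rceil\le m$ of them. Since $(\sigma/z)^2=T^{-1-o(1)}$, this would give $M\le T^{\nu+o(1)}$, which is false.

Some coordinate in (b) is therefore not exceptional. By (7),
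$$\lambda/2\ge\sigma(z-1/z)\ge c\sqrt\epsilon.\tag{9}$$

*Step 3: $\Delta$ is sparse.* By (7) and (9), every active null coordinate is either exceptional or counted in (c). Hence, for large $T$,
$$\|\Delta\|_0\le dT^\nu+M+dM\log T\le m.$$
Now (8) improves to $\|(\hat\Gamma\Delta)_S\|^2\le C\|\Delta\|^2$.

*Step 4: conclusion.* Suppose that at least half of $S$ is active. Then (7) and (9) give
$$cN\epsilon\le\|(\zeta-\hat\Gamma\Delta)_S\|^2\le2\|\zeta_S\|^2+C\|\Delta\|^2,$$
so $\|\Delta\|^2\ge cN\epsilon$ by (d). Otherwise $\hat\theta_\lambda$ vanishes on at least half of $S$, and $\|\Delta\|^2\ge(N/2)\min_{i\in S}(\theta_i^\star)^2$. ∎

### C.2 Verification of Example 1

**Assumptions.** Each tree vertex has at most $k+1=D$ links, $\Xi$ has two, and series 1 has one.

Group the columns of $A$ by level, placing $\Xi$ with the root. Different groups have their nonzero entries in disjoint sets of rows. So it suffices to bound the norm of each group.

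The block joining levels $i$ and $i+1$ has norm $\omega_i$. Level $j$ feeds two such blocks, with combined norm at most $(\omega_{j-1}^2+\omega_j^2)^{1/2}=\rho$. Every other level beyond the root feeds at most one. The remaining group is $\begin{pmatrix}\alpha&b\\b&0\end{pmatrix}$, with eigenvalues $\rho$ and $-\rho/d$. Thus $\|A\|\le\rho$.

**Regression of $\Xi_t$ on $Z_t$.** Let $U^i_t$ be the sum of the series on level $i$, divided by $k^{(i-1)/2}$. There are independent standard white noises $\eta^i$ such that $U^j_t=\eta^j_t$ and
$$U^i_t=\omega_iU^{i+1}_{t-1}+\eta^i_t\quad(i<j),\qquad U^i_t=\omega_{i-1}U^{i-1}_{t-1}+\eta^i_t\quad(i>j).$$
Automorphisms of the tree preserve the law of the process, so the regression coefficients are constant on each level. They vanish on null series. It is therefore enough to regress $\Xi_t$ on $Z_{t,1},U^1_t,\dots,U^{2j}_t$.

The variable $U^{2j}_t$ is a combination of $\eta^i_{t-2j+i}$ for $j\le i\le2j$. None of these innovations appears in any other $U^l_t$. None appears in $Z_{t,1}$, which involves no level above $j$ and involves $\eta^j_s$ only for $s<t-j$. So $U^{2j}_t$ is uncorrelated with the other regressors.

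The only innovation that $U^{2j}_t$ shares with $\Xi_t$ is $\eta^j_{t-j}$. Its coefficients in them are $\rho^j/\sqrt2$ and $b\rho^{j-1}/\sqrt2$. By (2), the regression coefficient of $U^{2j}_t$ is
$$w=\frac{b\rho^{2j-1}}{2\operatorname{Var}U^{2j}_t}\ge c\,bN^{-a}.$$

**Passing to $d$ lags.** For $1-d\le s\le0$, let $\mu_s$ and $\pi_s$ be the conditional mean and variance of $\Xi_s$ given $Z_{1-d},\dots,Z_s$. By (2), $\pi_s\le(1-\rho)^{-2}$. At time $s+1$, only $Z_{s+1,1}=b\Xi_s+\mathcal E_{s+1,1}$ brings new information about $\Xi$. The Kalman update is
$$\mu_{s+1}=\frac{\alpha}{1+b^2\pi_s}\big(\mu_s+b\pi_sZ_{s+1,1}\big)+bU^1_s.$$
The best predictor of $Y_0$ is $b\mu_0$, and the leaves enter it only through $\mu_{1-d}$. Its coefficient on $U^{2j}_{1-d}$ is therefore
$$bw\prod_{s=1-d}^{-1}\frac{\alpha}{1+b^2\pi_s}\ \ge\ bw\,\rho^{d-1}e^{-1-(1-\rho)^{-2}}\ \ge\ c\,\frac{\rho^d}{d}N^{-a}.$$
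The product is empty when $d=1$. Dividing by $\sqrt N$ gives the coefficient of each leaf, and proves (5).

### C.3 Proof of Theorem 2

Put
$$N_*=\{(\rho^d/d)^2/\epsilon\}^{1-\gamma}\le T^{1-\gamma}.$$
The claimed lower bound is $c(1+N_*)\epsilon$.

Suppose $N_*\ge k^3$. Use Example 1 with the largest $j$ such that $N=k^{2j-1}\le N_*$. Then $N\ge N_*/k^2$. At most $2N\le T^\nu$ observed series are not null, and $A$ has $O(N)=o(p)$ nonzero entries. Since $(2a+1)(1-\gamma)=1$, inequality (5) gives $(\theta^\star_v)^2\ge c\epsilon$ on $N$ coordinates. Apply Lemma 3 to these.

If $N_*<k^3$, take the model whose only nonzero entry is $A_{12}=\rho$. Apply Lemma 3 to the single nonzero coordinate of $\theta^\star$. ∎

## Appendix D. Proof of the Minimax Bounds

### D.1 Proof of Theorem 3(i)

If $h>\epsilon^{\gamma-1}$, use lasso and Theorem 1. Assume from now on that $h\le\epsilon^{\gamma-1}$. We fit the network to the autocovariances of small groups of series, and then compute its predictor.

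Time now ranges over all integers. Let $\Sigma_A$ be the covariance operator of the observed process $(Z_t)$, and write $\theta(A)$ for $\theta^\star$. For a set $S$ of observed series, let $u_S$ be the restriction of a sequence $u$ to $\mathbb Z\times S$. For a shift-invariant operator $M$ with lag blocks $M(l)$, define the seminorm
$$|M|_r=\sup\big\{\|(Mx)_S\|:\ |S|\le r,\ \|x\|=1,\ x\text{ supported on }\{0\}\times S\big\}.$$
Splitting $u$ into its time slices gives
$$\|(Mu)_S\|\le|M|_r\|u\|_*\qquad\text{if }u=u_S\text{ and }|S|\le r.\tag{10}$$
Put $r_0=2D^2h$ and $r=(2D^2+3)r_0$. For large $T$ we have $r\le p$.

**Lemma 4.** *If $A_1$ and $A_2$ satisfy Assumptions 1 and 2, then*
$$\|\theta(A_1)-\theta(A_2)\|\le C\,|\Sigma_{A_1}-\Sigma_{A_2}|_r.$$

*Proof.* Write $\Sigma_i=\Sigma_{A_i}$, $\Omega_i=\Sigma_i^{-1}$ and $\delta=|\Sigma_1-\Sigma_2|_r$.

*Step 1: structure of $\Omega_i$.* As in latent Gaussian graphical models [5], each $\Omega_i$ is a Schur complement,
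$$\Omega=J_{ZZ}-J_{Z\Xi}J_{\Xi\Xi}^{-1}J_{\Xi Z}.$$
The operator $J$ has spectrum in $[(1-\rho)^2,4]$ and vanishes at lags beyond one. The expansion $J_{\Xi\Xi}^{-1}=\frac14\sum_{n\ge0}(I-J_{\Xi\Xi}/4)^n$ therefore shows that $\|\Omega_i(l)\|$ decays geometrically in $|l|$, uniformly over the class. Also $\|\Sigma_i(l)\|\le\rho^{|l|}/(1-\rho^2)$. So $\Sigma_i$ and $\Omega_i$ are bounded by $C$ as operators for both $\|\cdot\|$ and $\|\cdot\|_*$.

Call two series *close* if their distance is at most two in either network. Each series is close to at most $D_0=2(D^2+1)$ series. Let $\mathcal N$ be the set of observed series close to an omitted one, so $|\mathcal N|\le r_0$. Each $J$ couples only close series. Hence each $\Omega_i$ couples two series only if they are close or both lie in $\mathcal N$.

*Step 2: small blocks.* Put
$$F=\Omega_1-\Omega_2=\Omega_2(\Sigma_2-\Sigma_1)\Omega_1.$$
Given $|S|\le r_0$, let $S^+$ consist of $\mathcal N$ and the observed series close to $S$. Then $|S^+|\le r$. If $x=x_S$, then $\Omega_1x$ is supported on $\mathbb Z\times S^+$. Also $(\Omega_2y)_S$ depends only on $y_{S^+}$. Thus (10) and Step 1 give $|F|_{r_0}\le C\delta$.

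*Step 3: the whole operator.* Write $F=F_1+F_2$, where $F_1$ is the part that couples $\mathcal N$ with itself. By Step 2, $|F_1|_p\le C\delta$.

The operator $F_2$ couples only close series. Each pair $i,j$ satisfies $\sum_lF_2(l)_{ij}^2\le|F|_2^2\le C\delta^2$. By Cauchy–Schwarz, for a unit vector $x\in\mathbb R^p$,
$$\sum_l\|F_2(l)x\|^2\le D_0\sum_{i,j}x_j^2\sum_lF_2(l)_{ij}^2\le CD_0^2\delta^2.$$
Hence $|F|_p\le C\delta$.

*Step 4: the predictors.* Write $Y_0-\theta(A_1)'X_0=\langle v,Z\rangle$. By Proposition 1, $\|v\|_*\le C$. On the sites of $X_0$, the sequence $\Sigma_1v$ vanishes. On the same sites, $\Sigma_2v$ equals $\Sigma_X\{\theta(A_2)-\theta(A_1)\}$, with $\Sigma_X$ computed under $A_2$. Since $\Sigma_2-\Sigma_1=\Sigma_2F\Sigma_1$, inequalities (2) and (10) give
$$\|\theta(A_2)-\theta(A_1)\|\le4\|\Sigma_2F\Sigma_1v\|\le C|F|_p\|\Sigma_1v\|_*\le C\delta.\qquad∎$$

**The estimator.** Let $L=\lceil\log T/\log(1/\rho)\rceil$. Define
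$$\hat\Sigma(l)=\frac1{T-2L}\sum_{t=L+1}^{T-L}Z_{t+l}Z_t'\quad\text{for }|l|\le L,$$
and $\hat\Sigma(l)=0$ otherwise. Let $\tilde A$ minimize $|\hat\Sigma-\Sigma_{A}|_r$ over the compact set of matrices satisfying Assumptions 1 and 2. Put $\tilde\theta=\theta(\tilde A)$. For the true matrix $A$, Lemma 4 and the triangle inequality give
$$\|\tilde\theta-\theta^\star\|\le C|\hat\Sigma-\Sigma_A|_r.$$

Lags beyond $L$ contribute at most $C\rho^L\le C/T$ to this seminorm. The rest is the supremum of $\langle u,(\hat\Sigma-\mathbb E\hat\Sigma)v\rangle$ over sets $S$ of size $r$, unit vectors $u$ on $[-L,L]\times S$, and unit vectors $v$ on $\{0\}\times S$.

Nets reduce this supremum to at most $p^r9^{(2L+2)r}\le e^{Cr\log p}$ pairs, since $L\le C\log p$. Apply Lemma 2 with sample size $T-2L$, with $\|v\|_*=1$ and $\|u\|_*\le\sqrt{2L+1}$, and with $x$ a large multiple of $r\log p$. With probability at least $1-p^{-2}$,
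$$|\hat\Sigma-\Sigma_A|_r\le C\big(\sqrt{r\epsilon}+\sqrt L\,r\epsilon\big)\le C\sqrt{h\epsilon}.$$
The last step uses $Lr\epsilon\le C\epsilon^\gamma\log T\to0$. ∎

### D.2 Proof of Theorem 3(ii)

We apply the usual packing argument for sparse regression [14] to Example 2. Let $n\ge1$ be the largest integer with
$$N=k^n\le\min\{\max(k,h),\ k^d,\ \epsilon^{\gamma-1}\}.$$
Then $n\le d$ and $N\ge k^{-1}\min\{h,k^d,\epsilon^{\gamma-1}\}$. The tree uses no omitted series if $n=1$, and fewer than $k^n\le h$ otherwise.

Put $c_1=\gamma/24$ and $\delta^2=c_1N^{2a+1}\epsilon\le1$. By (6), the predictor $\theta_S$ has $N$ nonzero entries, each equal to $\sqrt{c_1\epsilon}$.

Form $N$ disjoint groups of $q=\lfloor(p-1)/N\rfloor\ge p^\gamma/2$ observed series, not using series 1. Consider the sets $S$ that contain one series from each group. At most $2^Nq^{N/2}$ of them differ from a given one in fewer than $N/2$ groups. Greedy selection therefore gives a family $\mathcal S$ with
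$$\log|\mathcal S|\ge\frac N2\log\frac q4\ge\frac\gamma3N\log p,\qquad \|\theta_S-\theta_{S'}\|^2\ge c_1N\epsilon\quad(S\ne S').$$

Reveal to the estimator the entire paths of series $2,\dots,p$. Their law does not depend on $S$. Given these paths, the $T+d\le2T$ observations of series 1 are independent Gaussians by (6). Their variance is at least one and does not depend on $S$. So the Kullback–Leibler divergence between two models in the family is at most
$$T\|\theta_S-\theta_{S'}\|^2\le2c_1N\log p\le\tfrac14\log|\mathcal S|.$$
By Fano's inequality, for large $T$ every estimator has squared error at least $c_1N\epsilon/4$, with probability at least $1/2$, under one of these models. ∎
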